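# Transients of third-order platoons: a short proof of the wave limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ identical vehicles with friction, integral action and nearest-neighbor coupling, following a leader which starts from rest with unit velocity. The parameters are fixed and are such that the corresponding circular formation is stable for every size. Herman, Martinec and Veerman showed that a long platoon of this kind obeys a wave equation with two different velocities, provided that it is asymptotically stable and that two conjectures hold. We give a short, self-contained proof which needs only the conditions on the parameters. The rescaled trajectories converge uniformly over all vehicles and over times up to any fixed multiple of $N$. This yields the half-period and the amplitude of each fixed oscillation. We also reprove the stability criterion for the circular formation, in which the bound on the velocity asymmetry turns out to be non-strict.

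## 1. Introduction

A basic question in the control of vehicular platoons is how the response to a maneuver of the leader scales with the number of vehicles. When each vehicle sees only its two neighbors, the answer depends on how it weighs them.

For double integrators, equal weights give errors which grow linearly with the size of the platoon [4]. Using the same unequal weights for position and velocity gives exponential growth [5]. A third option is to keep the position coupling symmetric and to make only the velocity coupling asymmetric. Cantos and Veerman [2] described the resulting transient by two traveling waves. Herman, Martinec and Veerman [1] carried this description over to third-order vehicles, which arise from friction and integral action. Their main theorem gives the half-period and the amplitudes of the oscillation of the last vehicle.

Both papers study waves on a circle and rely on conjectures to transfer them to the actual platoon. The reason for the detour is that the position and velocity Laplacians of the platoon in general have no common eigenbasis.

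In this paper we prove the main theorem of [1] directly. After a Laplace transform in time, the platoon is a scalar recurrence with an explicit solution. One inequality for a cubic keeps the two factors in this solution inside the unit disc, and dominated convergence then gives the wave. We assume the parameter conditions of [1], but neither its conjectures nor the asymptotic stability of the platoon. As in [2], the limit $N\to\infty$ is taken with the parameters and the number of oscillations fixed.

## 2. Model of the vehicles

The vehicles are numbered $0,\dots,N$, and vehicle $0$ is the leader. Initially they stand at the desired spacings. Let $z_j(t)$ be the displacement of vehicle $j$ from its initial position. In [1] positions are measured relative to the leader, which does not change the errors $z_0-z_j$.

A follower satisfies $\ddot z_j=-a\dot z_j+u_j$, where $a$ is the friction and the input $u_j$ integrates the weighted errors to the neighbors. Hence

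$$
\begin{aligned}
\dddot z_j+a\ddot z_j={}&g_x\big[(1-\rho_x)z_{j-1}-z_j+\rho_xz_{j+1}\big]\\
&+g_v\big[(1-\rho_v)\dot z_{j-1}-\dot z_j+\rho_v\dot z_{j+1}\big].
\end{aligned}\tag{1}
$$

The friction, the gains $g_x,g_v$ and the asymmetries $\rho_x,\rho_v$ are real and independent of $N$. We write $\beta_x=1-2\rho_x$ and $\beta_v=1-2\rho_v$.

The *path system* consists of (1) for $1\le j\le N$ and $t\ge0$, with

$$
z_0(t)=t,\qquad z_{N+1}=z_{N-1},\qquad z_j(0)=\dot z_j(0)=\ddot z_j(0)=0\quad(1\le j\le N).\tag{2}
$$

Vehicle $N+1$ is fictitious. It turns the right-hand side of (1) for $j=N$ into $g_x(z_{N-1}-z_N)+g_v(\dot z_{N-1}-\dot z_N)$, which is the boundary condition of [1].

The *circular system* consists of (1) for all $j$, with indices taken modulo $N+1$.

We use the following conditions on the parameters:

$$
\begin{aligned}
&\text{I.}&& a>0,\quad g_x>0,\quad g_v>0,\quad ag_v>g_x,\\
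&\text{II.}&& \rho_x=1/2,\\
&\text{III.}&& |\beta_v|\le\frac{ag_v-g_x}{\sqrt{2g_v^3}}.
\end{aligned}
$$

They are the conditions of [1, Thm. 4], except that we allow equality in III.

## 3. Relation to previous works

### 3.1. The existing argument

The derivation of the transient in [1, Thm. 6] has three stages.

1. Stability of the circular system is obtained from the Routh–Hurwitz test, an expansion at low wave numbers and a continuation of roots.
2. The signal velocities are read from an expansion of the eigenvalues, following [3]. There the approximation by traveling waves is proved for double integrators, by estimating three ranges of Fourier modes.
3. Two conjectures are invoked. One says that a stable and flock stable path behaves like the circle away from its ends. The other says that instability of the circle forces asymptotic or flock instability of the path. The reflections are then quoted from [2, Thm. 3.5], which also postulates a free boundary condition and the conservation of pulses [2, Def. 3.2].

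Herman, Knorn and Ahlén [6] later proved energy bounds for double integrators without conjectures. Those bounds do not give the shape of the transient, and we know of no earlier unconditional proof of [1, Thm. 6].

In our proof, the part of the first stage that is needed becomes Lemma 1. The other two stages are replaced by a lemma on a quadratic equation and one passage to the limit. No result of [1, 2, 3] is used.

### 3.2. Ideas taken from the literature

The functions $G_\pm$ below are the asymmetric wave transfer functions of Martinec, Herman and Šebek [7], who also derive a formula like (9) for a different rear boundary. For double integrators with identical asymmetries, such a formula is used by Veerman and Tangerman [8], who invert it by residues. The limiting wave is the one predicted in [1, 2].

Counting roots in the unit disc by continuation is standard in the stability theory of difference schemes [9]. The phase argument in Theorem 2 is the classical one behind the Hermite–Biehler criterion [10]. The characteristic equation is split into real and imaginary parts in [1] as well, on the imaginary axis.

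What we add is a bound, uniform in $N$, on a line at distance of order $1/N$ from the imaginary axis. With it, the poles of the path system never have to be computed.

## 4. Analysis of the circular system

Throughout, $\mathbb H=\{s\in\mathbb C:\operatorname{Re}s\ge0\}$.

### 4.1. Stability

The discrete Fourier transform decouples the circular system. Its eigenvalues are the zeros of the cubics

$$
f_\phi(s)=s^3+as^2+g_v(\ell+i\beta_v\sin\phi)\,s+g_x(\ell+i\beta_x\sin\phi),\qquad \ell=1-\cos\phi,
$$

for $\phi=2\pi m/(N+1)$, $0\le m\le N$. Two zeros of $f_0(s)=s^2(s+a)$ are always at the origin. They describe uniform motion and are called *trivial*. We will use the identity $\sin^2\phi=\ell(2-\ell)$.

**Lemma 1.** *If I–III hold, then $f_\phi(s)\ne0$ for all real $\phi$ and all $s\in\mathbb H\setminus\{0\}$.*

*Proof.* The case $\ell=0$ is clear. Let $\ell>0$, and suppose that $s=\alpha+i\omega\ne0$ is a zero with $\alpha\ge0$. The real and imaginary parts of $f_\phi(s)/s=0$ read

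$$
\omega^2=g_v\ell+\alpha\Big(\alpha+a+\frac{g_x\ell}{|s|^2}\Big),\qquad
-g_v\beta_v\sin\phi=\omega\Big(2\alpha+a-\frac{g_x\ell}{|s|^2}\Big).
$$

The first equation gives $|s|^2\ge\omega^2\ge g_v\ell$. The second then gives

$$
g_v|\beta_v\sin\phi|\ge\sqrt{g_v\ell}\,\Big(a-\frac{g_x}{g_v}\Big)>0.
$$

Since $|\sin\phi|<\sqrt{2\ell}$, this contradicts III. ∎

Only Lemma 1 is needed for the transient. We include the full stability criterion so that both theorems of [1] are covered.

**Theorem 2.** *The non-trivial eigenvalues of the circular system have negative real parts for every $N$ if and only if I–III hold.*

*Proof.* Sufficiency follows from Lemma 1, since $f_\phi(0)=g_x\ell\ne0$ for $\ell>0$, and the third zero of $f_0$ is $-a$.

For necessity, take $\phi=2\pi/(N+1)$. All three zeros of $f_\phi$ lie in the open left half-plane. So the argument of $f_\phi(i\omega)$ increases from $-3\pi/2$ to $3\pi/2$ as $\omega$ runs through $\mathbb R$. It passes through $-\pi$, $0$ and $\pi$. Therefore

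$$
\operatorname{Im}f_\phi(i\omega)=-\omega^3+g_v\ell\,\omega+g_x\beta_x\sin\phi
$$

has three distinct real zeros, at which

$$
\operatorname{Re}f_\phi(i\omega)=-a\omega^2-g_v\beta_v\,\omega\sin\phi+g_x\ell
$$

has the signs $-,+,-$, in this order.

The discriminant of the imaginary part is positive, which means $4g_v^3\ell^2>27g_x^2\beta_x^2(2-\ell)$. Thus $g_v>0$, and letting $N\to\infty$ shows that $g_x\beta_x=0$. The three zeros are then $0$ and $\pm\sqrt{g_v\ell}$, and the sign conditions become

$$
g_x>0,\qquad ag_v-g_x>|\beta_v|\sqrt{g_v^3(2-\ell)}.
$$

Conditions I and II follow, and III follows as $N\to\infty$. ∎

**Remark 3.** In [1, Thm. 4] the inequality III is strict. By Lemma 1 the two endpoints are stable too, so the necessity claim there needs this small correction. The imaginary roots found in [1] for the endpoints occur only in the limit $\phi\to0$, where they are trivial.

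### 4.2. Signal properties

Assume I–III from now on. With the initial values in (2), the Laplace transforms $Z_j(s)$ of the displacements satisfy

$$
DZ_j=pZ_{j-1}+qZ_{j+1},\tag{3}
$$

where

$$
p=\frac{g_x+g_v(1+\beta_v)s}{2},\qquad q=\frac{g_x+g_v(1-\beta_v)s}{2},\qquad D=s^3+as^2+p+q.
$$

The *signal velocities* are

$$
c_\pm=\frac{g_v\beta_v\pm\sqrt{g_v^2\beta_v^2+2ag_x}}{2a},\qquad c_-<0<c_+.\tag{4}
$$

The next lemma describes the geometric solutions of (3). A signal is not amplified when it passes to a neighbor, and at low frequencies it is delayed by $1/|c_\pm|$.

**Lemma 4.** *If I–III hold, there are functions $G_+$ and $G_-$, analytic at every point of $\mathbb H$, such that*

$$
DG_+=p+qG_+^2,\qquad DG_-=q+pG_-^2,\tag{5}
$$

*and*

*(a) $|G_\pm(s)|<1$ on $\mathbb H\setminus\{0\}$, and $G_\pm(s)=O(|s|^{-2})$ as $s\to\infty$;*

*(b) $G_\pm(s)=1-s/|c_\pm|+O(s^2)$ as $s\to0$;*

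*(c) $|G_\pm(s)|\le e^{-b\min(\operatorname{Re}s,\,1)}$ on $\mathbb H$, for some constant $b>0$.*

*Proof.* Changing the sign of $\beta_v$ preserves I–III and exchanges $p$ with $q$ and $c_+$ with $|c_-|$. So it is enough to construct $G=G_+$. Put $P_s(w)=qw^2-Dw+p$.

(a) We have $P_s(e^{i\phi})=-e^{i\phi}f_\phi(s)$. By Lemma 1, $P_s$ has no zero on the unit circle for $s$ in the connected set $\mathbb H\setminus\{0\}$. The number of its zeros in the unit disc is therefore constant on this set. For large $|s|$ we have $|D|>|p|+|q|$, so this number is one by Rouché's theorem. Call the zero $G(s)$. It is simple, hence analytic in $s$, and (5) gives $|G|\le(|p|+|q|)/|D|=O(|s|^{-2})$.

(b) Substituting $w=1-sy$ gives

$$
P_s(1-sy)=s^2\big[qy^2+g_v\beta_vy-(s+a)(1-sy)\big].
$$

At $s=0$ the bracket is $\frac12g_xy^2+g_v\beta_vy-a$, which has the simple zero $y=1/c_+$. By the implicit function theorem, $P_s$ has a zero $1-s/c_++O(s^2)$ which is analytic near $s=0$. For small real $s>0$ this zero lies in the unit disc, so it equals $G(s)$. By the identity theorem, it continues $G$ analytically to the origin.

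(c) By (b), $\operatorname{Re}(G'/G)\le-1/(2c_+)$ on a small half-disc $\{s\in\mathbb H:|s|<\delta\}$. Integrate horizontally from the imaginary axis, where $|G|\le1$. This gives $\log|G(s)|\le-\operatorname{Re}s/(2c_+)$ on the half-disc. On the rest of $\mathbb H$ we have $\sup|G|<1$ by (a) and compactness. ∎

## 5. Transients in the path system

Let $e_N=z_0-z_N$ be the error of the last vehicle. As in [1], the *half-period* $T$ is the first positive zero of $e_N$. The $k$th *amplitude* $A_k$ is the maximum of $|e_N|$ on $[(k-1)T,kT]$.

To describe the limit, put

$$
r=\frac{|c_-|}{c_+},\qquad \theta=\frac1{c_+}+\frac1{|c_-|},\qquad F(\tau)=\sum_{k\ge0}(-r)^k\max(\tau-k\theta,\,0),
$$

and, for $0\le\xi\le1$ and $\tau\ge0$,

$$
U(\xi,\tau)=F\Big(\tau-\frac{\xi}{c_+}\Big)+rF\Big(\tau-\theta-\frac{\xi}{c_-}\Big).
$$

The function $U$ is a sum of two piecewise linear waves with velocities $c_+$ and $c_-$, and it vanishes for $\tau\le\xi/c_+$. It is a weak solution, starting from rest, of the wave equation with a driven end and a free end:

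$$
(\partial_\tau+c_+\partial_\xi)(\partial_\tau+c_-\partial_\xi)U=0,\qquad U(0,\tau)=\tau,\qquad \partial_\xi U(1,\tau)=0.
$$

The boundary conditions follow from $F(\tau)+rF(\tau-\theta)=\max(\tau,0)$ and $r/|c_-|=1/c_+$.

**Theorem 5.** *Let I–III hold. For every fixed $K>0$, the solution of the path system (1), (2) satisfies*

$$
\lim_{N\to\infty}\ \max_{0\le j\le N}\ \max_{0\le\tau\le K}\Big|\frac{z_j(N\tau)}{N}-U\Big(\frac jN,\tau\Big)\Big|=0.\tag{6}
$$

*The half-period exists for all large $N$. For every fixed $k\ge1$, as $N\to\infty$,*

$$
\frac{A_1}{N}\to\frac1{c_+},\qquad \frac{A_{k+1}}{A_k}\to\frac{|c_-|}{c_+},\qquad \frac TN\to\frac1{c_+}+\frac1{|c_-|}.\tag{7}
$$

*Proof.* **Step 1: the exact solution.** Let

$$
R=\frac{1-G_+^2}{1-G_-^2}.
$$

By Lemma 4(a) and (b), $R$ is analytic on $\mathbb H$, with $R(0)=r$ and $R\to1$ at infinity. So $|R|\le M$ on $\mathbb H$ for some constant $M$. Fix $\gamma>0$ with $Me^{-2b\gamma}\le\frac12$, and let $N\ge\gamma$. By Lemma 4(c),

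$$
|RG_+^{N-1}G_-^{N+1}|\le\tfrac12\qquad\text{for }\operatorname{Re}s\ge\gamma/N.\tag{8}
$$

On this half-plane the functions

$$
H_j=\frac{G_+^{\,j}+RG_+^{N-1}G_-^{N+1-j}}{1+RG_+^{N-1}G_-^{N+1}},\qquad 0\le j\le N+1,\tag{9}
$$

are therefore analytic and bounded by $2(1+M)$.

By (5), they satisfy the recurrence (3) for $1\le j\le N$. Clearly $H_0=1$, and the choice of $R$ gives $H_{N+1}=H_{N-1}$. Thus $H_j/s^2$ and $Z_j$ solve the same $N$ linear equations. For large $\operatorname{Re}s$ these equations are strictly diagonally dominant, because $|D|>|p|+|q|$. Hence $Z_j=H_j/s^2$. As $H_j$ is bounded and analytic, the line of integration in the inversion formula can be moved, and

$$
z_j(t)=\frac1{2\pi i}\int_{\operatorname{Re}s=\eta}e^{st}H_j(s)\,\frac{ds}{s^2}\qquad\text{for every }\eta\ge\gamma/N.\tag{10}
$$

**Step 2: the limit.** Fix $\sigma$ with $\operatorname{Re}\sigma=\gamma$. By Lemma 4(b),

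$$
G_\pm(\sigma/N)^n=e^{-\sigma n/(N|c_\pm|)}+O(1/N)
$$

uniformly for $0\le n\le N+1$. Also $R(\sigma/N)\to r$. So (8) gives $re^{-\gamma\theta}\le\frac12$ in the limit, and (9) gives

$$
\Delta_N(\sigma):=\max_{0\le j\le N}\big|H_j(\sigma/N)-h(j/N,\sigma)\big|\to0,
$$

where

$$
h(\xi,\sigma)=\frac{e^{-\sigma\xi/c_+}+re^{-\sigma(\theta+\xi/c_-)}}{1+re^{-\sigma\theta}}.
$$

Since $r\le M$, we have $|h|\le2(1+M)$ and hence $\Delta_N\le4(1+M)$.

Summing a geometric series shows that $F$ has the Laplace transform $\sigma^{-2}(1+re^{-\sigma\theta})^{-1}$, absolutely convergent on $\operatorname{Re}\sigma=\gamma$. So $U(\xi,\cdot)$ has the transform $h(\xi,\sigma)/\sigma^2$. Compare its inversion formula with (10), taken with $\eta=\gamma/N$, $s=\sigma/N$ and $t=N\tau$. For $0\le\tau\le K$ and $0\le j\le N$ we get

$$
\Big|\frac{z_j(N\tau)}N-U\Big(\frac jN,\tau\Big)\Big|\le\frac{e^{\gamma K}}{2\pi}\int_{\operatorname{Re}\sigma=\gamma}\Delta_N(\sigma)\,\frac{|d\sigma|}{|\sigma|^2}.
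$$

The right-hand side tends to zero by dominated convergence. This proves (6).

**Step 3: half-period and amplitudes.** By (6), $e_N(N\tau)/N$ converges uniformly on bounded intervals to

$$
E(\tau)=\tau-(1+r)F(\tau-1/c_+).
$$

The definition of $F$ and the identity $\theta=(1+r)/|c_-|$ give

$$
E(\tau)=\min\{\tau,\ r(\theta-\tau)\}\quad(0\le\tau\le\theta),\qquad E(\tau+\theta)=-rE(\tau)\quad(\tau\ge0).
$$

So $E$ is positive on $(0,\theta)$ and changes sign at $\theta$. The maximum of $|E|$ on $[(k-1)\theta,k\theta]$ is $r^{k-1}/c_+$.

Because $E(0)=0$, we must still exclude zeros of $e_N$ at positive times $t=o(N)$. On the line $\operatorname{Re}s=1$, formula (9) and Lemma 4(a), (c) give

$$
|H_N|\le2|G_+|^{N-1}\big(|G_+|+M|G_-|\big)\le Ce^{-bN}|s|^{-2}.
$$

Differentiating (10) with $\eta=1$, we obtain $|\dot z_N(t)|\le C'e^{t-bN}$. Here $C$ and $C'$ do not depend on $N$ or $t$. For large $N$ it follows that $\dot e_N=1-\dot z_N>0$ on $[0,bN/2]$, so $e_N>0$ on $(0,bN/2]$.

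Now fix a small $\varepsilon>0$. For large $N$, the last bound and the uniform convergence show that $e_N$ is positive on $(0,N(\theta-\varepsilon)]$ and negative at $N(\theta+\varepsilon)$. Hence $T$ exists and $T/N\to\theta$. Using the uniform convergence again,

$$
\frac{A_k}{N}\to\max_{[(k-1)\theta,\,k\theta]}|E|=\frac{r^{k-1}}{c_+},
$$

which proves (7). ∎

Theorem 5 contains [1, Thm. 6], whose hypotheses include I–III. The limit (6) is the precise form of the claim that the platoon behaves as a wave equation, and (7) gives its three formulas. All signs of $\beta_v$ are covered. The limiting amplitudes decay for $\beta_v>0$, stay constant for $\beta_v=0$ and grow for $\beta_v<0$.

## 6. Conclusion

Under conditions I–III, which are exactly the conditions for stability of circular systems of all sizes, the transient of a long path system converges to an explicit wave on time intervals of order $N$. The proof consists of an inequality for a cubic, the study of one root of a quadratic, and dominated convergence. The signal velocities, the free rear boundary and the reflection coefficient all come from the exact solution (9).

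The two conjectures of [1] are bypassed, not proved, and we make no claim about times much longer than $N$. Neither is needed for the half-period or for any fixed amplitude.

## References

Statement numbers refer to the arXiv versions.

[1] I. Herman, D. Martinec, J. J. P. Veerman, Transients of platoons with asymmetric and different Laplacians, arXiv:1504.06075.

[2] C. E. Cantos, J. J. P. Veerman, Transients in the synchronization of oscillator arrays, arXiv:1308.4919.

[3] C. E. Cantos, J. J. P. Veerman, D. K. Hammond, Signal velocity in oscillator arrays, arXiv:1307.7143.

[4] J. J. P. Veerman, B. D. Stošić, F. M. Tangerman, Automated traffic and the finite size resonance, J. Stat. Phys. 137 (2009) 189–203.

[5] F. M. Tangerman, J. J. P. Veerman, B. D. Stošić, Asymmetric decentralized flocks, IEEE Trans. Automat. Control 57 (2012) 2844–2853.

[6] I. Herman, S. Knorn, A. Ahlén, Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling, arXiv:1604.00868.

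[7] D. Martinec, I. Herman, M. Šebek, On the necessity of symmetric positional coupling for string stability, arXiv:1603.06970.

[8] J. J. P. Veerman, F. M. Tangerman, Impulse stability of large flocks: an example, arXiv:1002.0782.

[9] B. Gustafsson, H.-O. Kreiss, A. Sundström, Stability theory of difference approximations for mixed initial boundary value problems. II, Math. Comp. 26 (1972) 649–686.

[10] F. R. Gantmacher, The Theory of Matrices, Vol. 2, Chelsea, New York, 1959, Ch. XV.
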